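# Tracing the General Parametric Center in a Sublinear Number of Iterations When Few Inequalities Vary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of approximating the analytic center of a system of $m$ inequalities $(A+\alpha B)x\le b+\alpha d$ by a piecewise linear function of $\alpha$. The feasible set is assumed to be bounded, to shrink as $\alpha$ grows, and to remain strictly feasible over the given range. Let $p$ be the number of nonproportional nonzero rows of $[B,\ d]$, and let $\Lambda$ be a logarithmic measure of the shrinkage. Starting from an approximate center, our algorithm traces the whole path in $O(\min\{m,\ \sqrt p\,m^{p/(p+1)}\ln^{3/2}m\}\,\Lambda)$ iterations, each of which solves three linear systems. The factor multiplying $\Lambda$ is sublinear in $m$ for every fixed $p$. The exponent $p/(p+1)$ is optimal for $p=1$ and $p=2$, and the optimal exponent is always at least $1-O(p^{-1/3})$. In particular, the square-root bound familiar from linear programming fails for this problem once two rows of the constraint matrix vary.

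## 1 Introduction

Let $A$ and $B$ be $m\times n$ matrices, and let $b$ and $d$ be $m$-vectors. The *(analytic) center* $\hat x_\alpha$ of the system $(A+\alpha B)x\le b+\alpha d$ solves

$$CP(\alpha):\qquad \max_{x,s}\ \sum_{i=1}^m\ln s_i\quad\text{s.t.}\quad (A+\alpha B)x+s=b+\alpha d,\quad s>0 .$$

The *general parametric center problem* of Tan and Freund [15] asks for a piecewise linear function of $\alpha$ that stays close to $\hat x_\alpha$ throughout a range $[0,\alpha^{up}]$. Suppose that $B$ has $k$ nonzero rows and $[B,\ d]$ has $l$. The main complexity bound of [15] is $O(c_1m(\sqrt l+k)\ln(\alpha^*/\varepsilon))$ iterations to come within $\varepsilon$ of the largest feasible value $\alpha^*$. Here $c_1$ is a condition number, which may be exponential in the size of the data. The case $B=0$ had been treated in [8].

Later work concentrated on the associated fractional programs. Boyd and El Ghaoui [5] studied a method of centers. Polynomial interior-point methods were given by Freund and Jarre [9], Nesterov and Nemirovskii [13], and Nemirovski [10,11]. Ye [17] computed the von Neumann growth rate of $m\times n$ matrices of bit length $L$ to $t$ bits in $O((m+n)(L+\min(m,n)t))$ iterations.

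A basic argument in this area, used in [17], is that each Newton step changes the optimal barrier value by a constant. It leads to iteration counts proportional to the number of inequalities. When $B=0$ the centers lie on the central path of a linear program, for which square-root bounds are classical [14]. We know of no earlier bound sublinear in $m$ for tracing $\hat x_\alpha$ when several rows of the matrix vary independently.

In this paper we prove such a bound for every fixed $k$. We also show that the square root cannot be reached: with $k=l=2$, the worst-case number of linear pieces is $m^{2/3}$ up to logarithmic factors. Counting pieces is a standard way to limit path-following methods in linear programming; see Deza, Nematollahi, Terlaky and Zinchenko [6,7] and Allamigeon et al. [1].

Our results concern the entire path. The single number $\alpha^*$ can be approximated by bisection over linear programs, and our lower bounds do not apply to that task.

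### Notation

We write $e$ for a vector of ones, $S=\mathrm{diag}(s)$, and $\|\cdot\|$ for the Euclidean norm. Quotients, logarithms and exponentials of vectors are taken componentwise. The letter $C$ and the symbol $O(\cdot)$ denote absolute constants unless a subscript shows otherwise. Put

$$A_\alpha=A+\alpha B,\qquad q(x)=Bx-d,\qquad s(x,\alpha)=b-Ax-\alpha q(x),\qquad \hat s_\alpha=s(\hat x_\alpha,\alpha).$$

When $s=s(x,\alpha)>0$, let

$$F(x,\alpha)=-e^T\ln s,\qquad \nu(x,\alpha)=e^TS^{-1}q(x).$$

As in [15], such a point $x$ is a *$\delta$-approximate center* at $\alpha$ if $\|S^{-1}A_\alpha(x-\hat x_\alpha)\|\le\delta$.

For any vector $s>0$, let $\theta(\alpha,s)$ be the length of the orthogonal projection of $e$ onto the range of $S^{-1}A_\alpha$. Then $\tau(x,\alpha):=\theta(\alpha,s(x,\alpha))$ is the Newton decrement.

### Assumptions

Let $\mathcal X=\{x\mid Ax\le b\}$ and $\mathcal X_\alpha=\{x\in\mathcal X\mid s(x,\alpha)\ge0\}$.

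**Assumption 1.** The set $\{x\mid Ax<b\}$ is bounded and not empty.

**Assumption 2.** $q(x)\ge0$ on $\mathcal X$, and $[B,\ d]\ne0$.

**Assumption 3.** Some $x\in\mathcal X$ satisfies $s(x,\alpha^{up})>0$.

For $0\le\alpha\le\alpha^{up}$, the convex set $\{x\mid s(x,\alpha)>0\}$ meets $\mathcal X$ but not its boundary. It therefore lies in the interior of $\mathcal X$, and its closure is $\mathcal X_\alpha$. Hence $A_\alpha$ has full column rank and $\hat x_\alpha$ exists.

Choose one representative from each class of proportional nonzero components of $q$. We call these affine functions $g_1,\dots,g_p$ the *denominators*. They are positive in the interior of $\mathcal X$, and

$$q(x)=\Pi g(x),\qquad \operatorname{rank}B\le p\le\min\{l,\ k+1\},$$

where $\Pi$ is a nonnegative $m\times p$ matrix with no zero column. We measure the shrinkage by

$$\Lambda=\ln\big(m\,\|\hat s_0/\hat s_{\alpha^{up}}\|_\infty\big).$$

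The product of the central slacks cannot increase with $\alpha$, so $\Lambda\ge\ln m$.

**Remark:** Assumption 3 is not stated in [15], but it is needed there as well. The system $(1-\alpha)x\ge0$, $(2-\alpha)(1-x)\ge0$ meets the assumptions of [15] and has $\alpha^*=2$, yet it has no center for $1\le\alpha<2$. Lemma 2.1 shows that Assumption 3 holds for every $\alpha^{up}<\alpha^*$ if the denominators are positive on all of $\mathcal X$.

Section 2 states the results and the algorithm. Section 3 gives applications, and Section 4 contains the proofs. Standard facts about centers are collected in the Appendix.

## 2 Main Results

**Theorem 2.1** *Suppose Assumptions 1–3 hold and a $1/21$-approximate center at $\alpha=0$ is given. Algorithm APCP below produces a continuous piecewise linear path $\bar x_\alpha$ that is a $1/21$-approximate center at every $\alpha\in[0,\alpha^{up}]$. The number of iterations and the number of pieces are*

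$$O\Big(\min\big\{m,\ \sqrt p\;m^{p/(p+1)}\ln^{3/2}m\big\}\,\Lambda\Big).$$

The next two theorems apply to every path that is piecewise affine in $\alpha$, however it is computed. They allow the tolerance $2/3$, which exceeds the tolerance $0.62$ of the path in [15]. All the instances satisfy Assumptions 1–3.

**Theorem 2.2** *Let $p\in\{1,2\}$. For infinitely many $m$ there is an instance with $p$ denominators, $l=p$ and $\Lambda=O(\ln m)$ on which every piecewise linear path of $2/3$-approximate centers has $\Omega\big((m/\ln m)^{p/(p+1)}\big)$ pieces.*

The case $p=1$ is known in substance [7]. We include it because it comes from the same construction.

**Theorem 2.3** *Let $J$ be a positive integer. For infinitely many $m$ there is an instance with $l=144J^3+4$ and $\Lambda=O(\ln m)$ on which every piecewise linear path of $2/3$-approximate centers has at least $m^{J/(J+10)}$ pieces.*

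Let $\vartheta(p)$ be the infimum of the exponents $\vartheta$ such that $O_{p,\vartheta}(m^\vartheta\Lambda)$ pieces suffice for all instances with at most $p$ denominators. The three theorems give

$$\vartheta(1)=\tfrac12,\qquad \vartheta(2)=\tfrac23,\qquad 1-O(p^{-1/3})\le\vartheta(p)\le1-\frac1{p+1}.$$

We do not determine $\vartheta(p)$ for $p\ge3$.

### 2.1 An Adaptive Parametric Center Algorithm

Each iteration first tries a long step along which the slacks stay almost constant. It then takes a short Newton step of the kind used in [15]. The length of the long step is governed by a power of two, $T$, which we call the *level*. To *move* to a pair $(x,\alpha)$ means to append to the path the segment from the current pair to that pair, which then becomes current. Fix $\sigma=1/400$.

**Algorithm APCP**

INPUT: $A,B,b,d,\alpha^{up}$, and a $1/21$-approximate center $x$ at $\alpha=0$.

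INITIALIZATION: Improve $x$ by two Newton steps for $CP(0)$. Set $\alpha=0$ and $T=1$.

ITERATION: While $\alpha<\alpha^{up}$, do the following.

*Step 1.* Set $s=s(x,\alpha)$ and $h=\min\{T/\nu(x,\alpha),\ \alpha^{up}-\alpha\}$. Find $v$ attaining

$$\varrho^2=\min_v\ \|S^{-1}(hq(x)+A_\alpha v)\|^2+\|hS^{-1}Bv\|^2 .$$

*Step 2.* The iteration *succeeds* if both of the following hold, and *fails* otherwise:

$$\text{(P)}\quad \varrho\le\sigma,\qquad\qquad \text{(D)}\quad \theta(\alpha',s)<\sigma\ \text{ for all }\alpha'\in[\alpha,\alpha+h].$$

On success, move to $(x+v,\alpha+h)$ and double $T$. On failure, replace $T$ by $\max\{1,T/2\}$.

*Step 3.* Set $\beta=\min\{\sigma/\nu(x,\alpha),\ \alpha^{up}-\alpha\}$. If $\beta>0$, compute the Newton step $\eta$ from $x$ for $CP(\alpha+\beta)$ and move to $(x+\eta,\alpha+\beta)$.

### 2.2 Complexity Analysis of the Algorithm

We work in exact arithmetic. Steps 1 and 3 each solve one positive definite $n\times n$ system.

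Condition (D) needs one more system. Write $\hat A=S^{-1}A_\alpha$ and $S^{-1}B=UV^T$, where $U$ and $V$ have $p$ columns. Then $\theta(\alpha+t,s)^2=w_t^TQ_t^{-1}w_t$, where $W=[\hat A^TU,\ V]$ and

$$w_t=\hat A^Te+tVU^Te,\qquad Q_t=\hat A^T\hat A+W\begin{bmatrix}0&tI\\ tI&t^2U^TU\end{bmatrix}W^T .$$

Solve the system with matrix $Q_0$ for the $2p+1$ right-hand sides $[\hat A^Te,\ W]$, and take inner products of the solutions with these right-hand sides. By the Woodbury formula, $\theta(\alpha+t,s)^2$ is a rational function of $t$ of degree $O(p)$ with no pole on $[0,h]$. Its coefficients follow from these inner products, $U^TU$ and $U^Te$ in $p^{O(1)}$ operations. Sturm's theorem then decides (D) in $p^{O(1)}$ further operations.

If $p>\ln m$, the bound in Theorem 2.1 is of order $m\Lambda$. The proof shows that Step 3 alone attains this, so Steps 1 and 2 may then be omitted.

Next we express $\Lambda$ in the terms of [15]. The condition number now enters only through its logarithm.

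**Lemma 2.1** *Suppose Assumptions 1 and 2 hold and the denominators are positive on $\mathcal X$. Put*

$$c=\max_a\frac{\max_{\mathcal X}g_a}{\min_{\mathcal X}g_a},\qquad \alpha^*=\max\{\alpha\mid\mathcal X_\alpha\ne\emptyset\}.$$

*If $\alpha^{up}=\alpha^*-\varepsilon$ with $0<\varepsilon<\alpha^*$, then Assumption 3 holds and $\Lambda\le\ln(m^2c\,\alpha^*/\varepsilon)$.*

**Proof:** Take $x^*\in\mathcal X_{\alpha^*}$, $\lambda=\varepsilon/(\varepsilon+c\alpha^{up})$ and $x=(1-\lambda)x^*+\lambda\hat x_0$. Since $q(\hat x_0)\le c\,q(x^*)$,

$$s(x,\alpha^{up})\ge(1-\lambda)\varepsilon q(x^*)+\lambda\hat s_0-\lambda\alpha^{up}q(\hat x_0)\ge\lambda\hat s_0>0 .$$

Lemma A.2(i) gives $m\hat s_{\alpha^{up}}\ge\lambda\hat s_0$, and $\lambda\ge\varepsilon/(c\alpha^*)$. *Q.E.D.*

## 3 Applications

### 3.1 Generalized Linear Fractional Programming

Consider

$$\alpha^*=\max_x\Big\{\min_{1\le i\le k}\frac{f_i-C_ix}{D_ix-h_i}\ \Big|\ \tilde Ax\le\tilde b\Big\}.$$

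Its level sets are described by $\tilde Ax\le\tilde b$ and $(C_i+\alpha D_i)x\le f_i+\alpha h_i$. Let $m$ be the total number of these inequalities. Suppose that Assumption 1 holds and the denominators are positive on $\mathcal X$.

Here $p\le k$. By Theorem 2.1 and Lemma 2.1, the centers of all level sets up to $\alpha^{up}=\alpha^*-\varepsilon$ are traced in

$$O\Big(\min\{m,\ \sqrt k\,m^{k/(k+1)}\ln^{3/2}m\}\,\ln\frac{mc\alpha^*}{\varepsilon}\Big)$$

iterations. The bound in [15] is $O(c_1mk\ln(\alpha^*/\varepsilon))$. The exponent of $m$ falls from $1$ to $1/2$ for one ratio and to $2/3$ for two ratios.

### 3.2 von Neumann Model of Economic Expansion

Let $\tilde A$ and $\tilde B$ be the nonnegative input and output matrices of an economy with $k$ goods and $N$ processes. The intensities that sustain growth at rate $\alpha$ satisfy $(\tilde B-\alpha\tilde A)x\ge0$, $x\ge0$, $e^Tx=1$.

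Eliminating the equation leaves $N+k$ inequalities, with $p\le k$. For a fixed number of goods, any range satisfying Assumptions 1–3 is therefore traced in $O_k(N^{k/(k+1)}\Lambda\ln^{3/2}N)$ iterations.

## 4 Proofs of Main Theorems

A success at level $T$ raises $F$ by at least $T/2$, and $F$ can rise by only $O(m\Lambda)$ in total. The main task is to show that only about $T^p\Lambda$ failures occur at level $T$. We sort the iterates into that many cells. The failures within one cell yield a matrix that is close to the identity and has rank at most $p$, so there are few of them. Balancing $m/T$ against $T^p$ gives the exponent.

### 4.1 Preliminary Lemmas

If $A_{\alpha'}^Ty'=0$, then $y'^Ts(x,\alpha')$ does not depend on $x$. Hence, for all $x,x',\alpha$,

$$y'^T\big(s(x,\alpha)-s(x',\alpha')\big)=(\alpha'-\alpha)\,y'^Tq(x). \tag{1}$$

**Lemma 4.1** *Every iteration starts with $\tau\le\sigma/2$, and every point of the path is a $1/21$-approximate center. In every iteration but the last, Step 3 raises $F$ by at least $\sigma/2$, and a success at level $T$ raises it by at least a further $T/2$.*

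**Proof:** By Lemma A.1(ii) and (iii), the initialization gives $\tau\le20^{-4}\le\sigma/2$. We proceed by induction.

*The long step.* For $0\le\lambda\le1$,

$$s(x+\lambda v,\alpha+\lambda h)=s-\lambda(hq(x)+A_\alpha v)-\lambda^2hBv .$$

By (P), this vector divided by $s$ is within $\sqrt2\sigma$ of $e$. So by (D) and Lemma A.1(i), $\tau\le3\sigma$ on the segment.

Let $s'$ be the final slack vector. Choose $y'$ with $A_{\alpha+h}^Ty'=0$ and $\|S'y'-e\|\le3\sigma$. The vector $z=s/s'-e$ has norm at most $2\sigma$. If $h\nu(x,\alpha)=T$, then by (1) the increase in $F$ is

$$e^T\ln(e+z)\ge(S'y')^Tz-10\sigma^2=h\,y'^Tq(x)-10\sigma^2\ge(1-3\sigma)(1-2\sigma)T-10\sigma^2\ge T/2 .$$

*The short step.* Step 3 starts from a pair $(x,\alpha)$ with $\tau\le3\sigma$. Let $s=s(x,\alpha)$ and $r=q(x)/s$. For $0\le t\le\beta$ we have $t\|r\|_1\le\sigma$ and $s(x,\alpha+t)=S(e-tr)>0$.

Given any direction $v$, put $w(t)=A_{\alpha+t}v/s(x,\alpha+t)$. Then

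$$w_i(t)-w_i(0)=\frac{t\,(r_iw_i(0)+B_iv/s_i)}{1-tr_i}.$$

Lemma A.2(iii) now gives $\|w(t)-w(0)\|_1\le3\sigma\|w(0)\|$. By Lemma A.1(i),

$$\tau(x,\alpha+t)\le 6\sigma/(1-3\sigma)\le7\sigma .$$

For $v=\eta$ we have $\|w(\beta)\|\le7\sigma$, and so $\|w(t)\|\le8\sigma$ for all $t\in[0,\beta]$. On the segment, therefore, $\tau\le(1+8\sigma)7\sigma+8\sigma\le1/25$. At its end, $\tau\le49\sigma^2\le\sigma/2$. By Lemma A.1(iii), all points of the path are $1/24$-approximate centers.

If $\beta\nu(x,\alpha)=\sigma$, the change of parameter raises $F$ by at least $\sigma$. The Newton step lowers it by at most $49\sigma^2\le\sigma/2$. *Q.E.D.*

Let $(x^j,\alpha_j)$ be the pair at the start of iteration $j=0,1,\dots$. Let $s^j,q^j,g^j,F_j$ be the corresponding values, and let $T_j$ and $h_j$ be the level and trial length. By Lemma 4.1 we may choose $y^j>0$ with

$$A_{\alpha_j}^Ty^j=0,\qquad\|S^jy^j-e\|\le\sigma/2 .$$

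Define

$$\mu_j=(y^j)^Tq^j,\qquad \xi^j=\ln\big(g^j/\sqrt{\mu_j}\big)\in\mathbf R^p,\qquad\Delta_{ij}=\|s^i/s^j-e\| .$$

A *class* is a nonempty set consisting of all iterations whose points $(\xi^j,\ln\mu_j)$ lie in one half-open cube of the integer grid in $\mathbf R^{p+1}$.

**Lemma 4.2** *For all $j$, $F_j-F_0\le m(\Lambda+2)$. There are at most $\Lambda(C\ln m)^p$ classes.*

**Proof:** For $x\in\mathcal X_{\alpha_i}$ we have $(y^i)^Ts(x,\alpha_i)=(y^i)^Ts^i\le(1+\sigma)m$. Therefore

$$s(x,\alpha_i)\le2m\,s^i . \tag{2}$$

This is the familiar near-monotonicity of central slacks; compare [16]. With Lemma A.2(ii), it gives $g^j\le2mg^i$ and $y^j\ge y^i/(3m)$ for $i\le j$.

Applying (2) to $\hat x_{\alpha^{up}}$ and using $s^0\le2\hat s_0$, we get

$$s(x^j,0)\ge s^j\ge\tfrac14\exp(-\Lambda)s^0 .$$

This proves the first claim. It also gives $y^j\le5\exp(\Lambda)y^0$ and, by Lemma A.2(ii), $g^j\ge\frac14\exp(-\Lambda)g^0$.

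Let $\chi^j=(-\ln g^j,\ \ln\Pi^Ty^j)\in\mathbf R^{2p}$, and let $\bar\chi^j$ be the componentwise maximum of $\chi^0,\dots,\chi^j$. We have shown that

$$\bar\chi^j-\ln(3m)\,e\le\chi^j\le\bar\chi^j\le\chi^0+(\Lambda+2)e .$$

Group the iterations by the integer part of $e^T(\bar\chi^j-\chi^0)/\ln(3m)$. There are $O(p\Lambda/\ln m)$ groups. Within a group, each coordinate of $\chi^j$ varies by at most $2\ln(3m)$. Since $\mu_j=(\Pi^Ty^j)^Tg^j$, each coordinate of $(\xi^j,\ln\mu_j)$ varies by at most $4\ln(3m)$. So a group meets at most $(4\ln(3m)+2)^{p+1}$ classes. *Q.E.D.*

Now fix a class and a level $T$. Let $\mu_*$ be the least value of $\mu_j$ in the class. For members of the class put

$$u_j=\mu_*\alpha_j/T,\qquad\omega_j=\sqrt{\mu_*/\mu_j}\in[\tfrac12,1].$$

**Lemma 4.3** *If $i$ and $j$ are in the class and $\|\xi^i-\xi^j\|_\infty\le\gamma\le1$, then*

$$\Delta_{ij}+\Big|F_j-F_i-\frac{T(u_j-u_i)}{\omega_i\omega_j}\Big|\le C\big(1+\gamma T|u_j-u_i|\big).$$

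**Proof:** Let $z=s^i/s^j-e$ and $E_{ij}=(\alpha_j-\alpha_i)(y^j)^Tq^i-(F_j-F_i)$. For $t>-1$ we have $t-\ln(1+t)\ge t^2/(2+2|t|)$. Hence, by (1),

$$E_{ij}=(S^jy^j)^Tz-e^T\ln(e+z)\ge\frac{\Delta_{ij}^2}{2+2\Delta_{ij}}-\sigma\Delta_{ij}\ge\frac{\Delta_{ij}}4-\frac12 . \tag{3}$$

Each component of $g^i/g^j$ equals $\sqrt{\mu_i/\mu_j}\,(1+O(\gamma))$. Thus $(y^j)^Tq^i=\sqrt{\mu_i\mu_j}\,(1+O(\gamma))$, and

$$E_{ij}=\frac{T(u_j-u_i)}{\omega_i\omega_j}-(F_j-F_i)+O(\gamma T|u_j-u_i|). \tag{4}$$

It follows that $E_{ij}+E_{ji}=O(\gamma T|u_j-u_i|)$. Both terms are at least $-1/2$, so $|E_{ij}|=O(1+\gamma T|u_j-u_i|)$. Now apply (3) and (4). *Q.E.D.*

### 4.2 Counting the Failures

**Lemma 4.4** *Let $\mathcal I$ be a set of iterations that all violate (P), or that all violate (D). Suppose $|\alpha_i-\alpha_j|\ge2h_i$ for distinct $i,j\in\mathcal I$. Then there is a matrix $G$ indexed by $\mathcal I$, of rank at most $p$, with $G_{ii}=1$ and*

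$$|G_{ij}|\le\frac{Ch_i}{|\alpha_i-\alpha_j|}\Big(1+\Delta_{ij}+\Delta_{ji}+T_i\|g^j/g^i-e\|_\infty\Big)\qquad(i\ne j).$$

**Proof:** We construct row $i$. Write $S=S^i$ and $h=h_i$.

*Violation of (P).* Let $(w,w')$ be the optimal residual in Step 1, scaled to unit length. The normal equations give

$$A_{\alpha_i}^TS^{-1}w+hB^TS^{-1}w'=0,\qquad h\,w^TS^{-1}q^i=\varrho>\sigma .$$

Take the inner product of the first equation with $x^j-x^i$. Since $A_{\alpha_i}(x^j-x^i)=s^i-s^j-(\alpha_j-\alpha_i)q^j$, we obtain

$$(\alpha_j-\alpha_i)\,w^TS^{-1}q^j=w^T(e-s^j/s^i)+h\,w'^TS^{-1}(q^j-q^i).$$

Because $h\,e^TS^{-1}q^i\le T_i$, the right side is at most $\Delta_{ji}+T_i\|g^j/g^i-e\|_\infty$ in absolute value. Put

$$G_{ij}=w^TS^{-1}q^j\big/\,w^TS^{-1}q^i .$$

The required bound follows. The rank is at most $p$ because $q^j=\Pi g^j$.

*Violation of (D).* Choose $\alpha'\in[\alpha_i,\alpha_i+h]$ with $\theta':=\theta(\alpha',s^i)\ge\sigma$. There is a unit vector $w=S^{-1}A_{\alpha'}v$ with $e^Tw=\theta'$. Since $A_{\alpha_j}^Ty^j=0$,

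$$(\alpha'-\alpha_j)(y^j)^TBv=(y^j)^TA_{\alpha'}v=\theta'+(Sy^j-e)^Tw .$$

Moreover $\|Sy^j-e\|\le\sigma/2+2\Delta_{ij}$. Taking $j=i$ gives $(y^i)^TBv\ge\theta'/(2h)$. For $j\ne i$ we have $|\alpha'-\alpha_j|\ge|\alpha_i-\alpha_j|/2$. Hence

$$G_{ij}=(y^j)^TBv\big/(y^i)^TBv$$

satisfies the bound, and $\operatorname{rank}G\le\operatorname{rank}B\le p$. *Q.E.D.*

The next proof uses the standard inequality $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\sum_{i,j}G_{ij}^2$. See Alon [2] for this way of bounding the size of a near-identity matrix.

**Lemma 4.5** *A class contains at most $(C\sqrt p\,T)^p\ln^2(2T)$ failures at level $T$.*

**Proof:** *(a) Spacing.* If $T\ge2$, a success at level $T/2$ occurs between any two failures at level $T$. So for every $T$, Lemma 4.1 shows that $F$ rises by at least $\sigma T/2$ from one such failure to the next.

Lemma 4.3 with $\gamma=1$ gives $F_j-F_i\le C+CT(u_j-u_i)$ for $i<j$ in the class. We may therefore keep every $C'$-th failure, for an absolute constant $C'$, and obtain a set $\mathcal J$ with

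$$|u_i-u_j|\ge4\qquad\text{for distinct }i,j\in\mathcal J. \tag{5}$$

It suffices to bound $|\mathcal J|$. Since $\mu_i\le2\nu(x^i,\alpha_i)$, we have $h_i\le2T/\mu_*$, and so

$$\frac{h_i}{|\alpha_i-\alpha_j|}\le\frac2{|u_i-u_j|}\le\frac12 . \tag{6}$$

*(b) Cells.* Let $\psi\in(0,1]$ be a number to be fixed in part (d). No constant below depends on it. Let $\gamma_0$ be the largest power of two not exceeding $\psi/T$. Subdivide the unit cube containing the points $\xi^j$ into dyadic cubes of sides $\gamma=1,\frac12,\dots,\gamma_0$. The number of scales is $n_0=O(\ln(2T/\psi))$.

A *$\gamma$-cell* is a nonempty set consisting of all $j\in\mathcal J$ with $\xi^j$ in one cube of side $\gamma$. Its *span* is the difference between its largest and smallest $u_j$. Call the cell *brief* if its span is at most $(n_0/\psi)(1+\gamma T)$.

By (5), a brief $\gamma$-cell has at most $2(n_0/\psi)(1+\gamma T)$ members. There are at most $\gamma^{-p}$ cells of side $\gamma$, and $\gamma^{-p}(1+\gamma T)\le2\gamma_0^{-p}$. So the brief cells of all scales together have at most

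$$4n_0^2\gamma_0^{-p}/\psi \tag{7}$$

members.

*(c) Variation within the other cells.* Let $\mathcal K$ be a $\gamma_0$-cell that is contained in no brief cell. Consider any $\gamma$-cell containing $\mathcal K$, with first member $i$ and last member $i'$. Let $\ell_\gamma$ be the affine function with $\ell_\gamma(u_i)=\omega_i$ and $\ell_\gamma(u_{i'})=\omega_{i'}$.

For a member $j$ of this cell, apply Lemma 4.3 to the pairs $(i,j)$, $(j,i')$ and $(i,i')$. The values of $F$ cancel, leaving

$$\frac{u_j-u_i}{\omega_i\omega_j}+\frac{u_{i'}-u_j}{\omega_j\omega_{i'}}-\frac{u_{i'}-u_i}{\omega_i\omega_{i'}}=O\Big(\frac1T+\gamma(u_{i'}-u_i)\Big).$$

Multiplying by $\omega_i\omega_j\omega_{i'}/(u_{i'}-u_i)$ and using (5) gives

$$|\ell_\gamma(u_j)-\omega_j|\le C(1+\gamma T)/T . \tag{8}$$

The $1$-cell is not brief, so $\ell_1$ has slope at most $\psi/(n_0T)$ in absolute value. For $\gamma<1$, (8) shows that $\ell_\gamma-\ell_{2\gamma}$ is $O((1+\gamma T)/T)$ at both ends of the $\gamma$-cell. That cell is not brief, so the two slopes differ by $O(\psi/(n_0T))$. Summing over the scales, $\ell_{\gamma_0}$ has slope $O(\psi/T)$.

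By (8), it follows that $T|\omega_i-\omega_j|\le C(1+\psi|u_i-u_j|)$ for all $i,j\in\mathcal K$. Now $g^j/g^i=(\omega_i/\omega_j)\exp(\xi^j-\xi^i)$. Together with Lemma 4.3 for $\gamma=\gamma_0$, this yields

$$\Delta_{ij}+\Delta_{ji}+T\|g^j/g^i-e\|_\infty\le C(1+\psi|u_i-u_j|)\qquad(i,j\in\mathcal K). \tag{9}$$

*(d) Rank.* Suppose $N$ members of $\mathcal K$ violate the same condition. By (6) and (9), the matrix of Lemma 4.4 satisfies $|G_{ij}|\le C(\psi+1/|u_i-u_j|)$ for $i\ne j$. By (5), there is an absolute constant $C_1\ge1$ such that

$$N^2=(\operatorname{tr}G)^2\le p\sum_{i,j}G_{ij}^2\le C_1p\,(N+\psi^2N^2).$$

Take $\psi=(2C_1p)^{-1/2}$. Then $N\le2C_1p$, and so $|\mathcal K|\le4C_1p$. Adding (7),

$$|\mathcal J|\le(4C_1p+4n_0^2/\psi)\,\gamma_0^{-p}\le(C\sqrt p\,T)^p\ln^2(2T).\qquad\textit{Q.E.D.}$$

**Proof of Theorem 2.1:** Lemma 4.1 gives the accuracy of the path, and each iteration adds at most two pieces. By Lemmas 4.1 and 4.2, the progress made in Step 3 alone limits the number of iterations to $O(m\Lambda)$.

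For the other bound we may assume $m\ge3$ and disregard the last iteration. By Lemmas 4.2 and 4.5, there is an absolute constant $C_2\ge1$ such that the failures at level $T$ number at most

$$\Lambda\,(C_2\sqrt p\,T\ln m)^p\ln^2(2T).$$

Put $T^*=m^{1/(p+1)}/(C_2\sqrt p\ln^{3/2}m)$. We must show that there are $O(m\Lambda/T^*)$ iterations. This is already proved if $T^*<1$. Otherwise there are four kinds of iteration.

1. *Failures with $T\le T^*$.* Summing over powers of two, there are $O(\Lambda m^{p/(p+1)}(\ln m)^{2-p/2})=O(m\Lambda/T^*)$ of them.
2. *Successes with $T\le T^*/2$.* Two successes at level $T$ are separated by a failure at level $2T$. So these outnumber the first kind by at most $O(\ln m)$.
3. *Successes with $T>T^*/2$.* Each raises $F$ by at least $T^*/4$, so there are $O(m\Lambda/T^*)$ of them.
4. *Failures with $T>T^*$.* Each is preceded by its own success at level $T/2$, which is of the third kind.

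Adding the four counts completes the proof. *Q.E.D.*

### 4.3 The Lower Bound for One and Two Denominators

Both lower bounds repeat one inequality many times, as in [14] and [6].

**Lemma 4.6** *Suppose the system consists of $m_0$ inequalities together with $m_1$ copies of $f(x)\le3$, where $f$ is affine and nonnegative on $\mathcal X$. Let $x^*$ minimize $f$ on $\mathcal X_\alpha$, and let $x$ be a $2/3$-approximate center at $\alpha$. Then*

$$f(x)-f(x^*)\le\frac{9m_0}{m_1},\qquad s_i(x,\alpha)\ge\frac{s_i(x^*,\alpha)}{2m_0}\quad(i\le m_0).$$

**Proof:** Write $\hat s=\hat s_\alpha$. Lemma A.2(i) at $x^*$ reads

$$\sum_{i\le m_0}\frac{s_i(x^*,\alpha)}{\hat s_i}+m_1\frac{f(\hat x_\alpha)-f(x^*)}{3-f(\hat x_\alpha)}=m_0 .$$

All terms are nonnegative, so each is at most $m_0$. Also $\hat s/2\le s(x,\alpha)\le3\hat s$. This gives the second claim. The first follows on applying Lemma A.2(ii) to $f-f(x^*)$. *Q.E.D.*

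**Proof of Theorem 2.2:** Let $H$ be a large integer, $N=2^H$ and $\varphi(t)=|2t-1|$. The iterate $\varphi^H$ alternates between $1$ and $0$ at the multiples of $1/N$ in $[0,1]$, and is affine between them. Impose

$$\pm(2x_{i-1}-1)\le x_i\le2\quad(1\le i\le H),\qquad f(x):=2x_0+\sum_{i=1}^H4^{-i}x_i\le3\quad(m_1\text{ copies}).$$

For $p=1$, add the inequality $x_0\ge\alpha$. For $p=2$, replace $x_0$ by the sum $z_1+z_2$ of two new variables and add

$$z_1\ge\alpha g_1,\qquad z_2\ge\alpha g_2,\qquad\text{where } g_1=\frac{1+x_H}4,\quad g_2=\frac{3-x_H}4 .$$

In both cases $m_0=3H+p$, and $x_0\ge\alpha$ on $\mathcal X_\alpha$.

The set $\mathcal X$ is bounded. A strictly feasible point has $x_0=1/4$, with $z_1=z_2$ when $p=2$, and each $x_i$ slightly above $\varphi(x_{i-1})$. Since $0\le x_H\le2$ on $\mathcal X$, the denominators are positive and $c\le3$.

For $0\le\alpha\le1$, let $x^\alpha$ be the point with $x_i=\varphi^i(\alpha)$, and with $z_a=\alpha g_a$ when $p=2$. It lies in $\mathcal X_\alpha$, so $\alpha^*\ge1$. Take $\alpha^{up}=1/2$. Lemma 2.1 gives Assumption 3 and $\Lambda=O(\ln m)$.

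For $x\in\mathcal X_\alpha$ put $d_i=x_i-\varphi^i(\alpha)$. Then $d_0\ge0$ and $d_i\ge-2|d_{i-1}|$, so $4|d_{i-1}|+d_i\ge|d_i|$. By induction, $\sum_{i=0}^j4^{-i}d_i\ge4^{-j}|d_j|$ for each $j$. Hence

$$f(x)-f(x^\alpha)\ge d_0+N^{-2}|d_H| .$$

Thus $x^\alpha$ minimizes $f$ on $\mathcal X_\alpha$. By Lemma 4.6, every $2/3$-approximate center satisfies

$$(x_0-\alpha)+N^{-2}|x_H-\varphi^H(\alpha)|\le9m_0/m_1 . \tag{10}$$

*The case $p=1$.* Take $m_1=90m_0N^2$. Then $|x_H-\varphi^H(\alpha)|\le1/10$, so no piece contains three consecutive multiples of $1/N$. There are $\Omega(N)$ pieces, and $m=\Theta(N^2\ln N)$.

*The case $p=2$.* Take $m_1=9m_0N^3$. The slacks of the two varying inequalities sum to $x_0-\alpha$, so (10) gives

$$|x_H-\varphi^H(\alpha)|\le N^{-1},\qquad0\le z_1-\alpha g_1\le N^{-3}.$$

Consider an interval of length $t$ on which both the path and $\varphi^H$ are affine. Across it, $g_1$ changes by at least $(Nt-2/N)/4$. The function $z_1-\alpha g_1$ is quadratic in $\alpha$ there, and its midpoint value differs from the mean of its end values by at least $t(Nt-2/N)/16$. This quantity must be at most $N^{-3}$, which forces $t\le6/N^2$.

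The path therefore has at least $N^2/12-N$ pieces, and $m=\Theta(N^3\ln N)$. *Q.E.D.*

### 4.4 The Lower Bound for Many Denominators

Write $\operatorname{rank}_+E$ for the least inner dimension of a factorization of $E$ into two nonnegative matrices.

If $\operatorname{rank}E\le\rho$, then $E=UV$, where $U$ has $\rho$ columns, each either zero or a column of $E$, and the entries of $V$ lie in $[-1,1]$. To see this, choose a column basis of maximum volume and apply Cramer's rule. We call this a *bounded factorization*.

**Lemma 4.7** *If $\operatorname{rank}E\le\rho$ and the entries of $E$ lie in $[1,a]$ for an integer $a$, then $\operatorname{rank}_+E\le(\rho a+1)^\rho$.*

**Proof:** Take a bounded factorization. Each row $u$ of $U$ is a convex combination of the vertices $u'$ of a cube of the grid $\rho^{-1}\mathbf Z^\rho$ inside $[0,a]^\rho$. These vertices satisfy $u'V\ge uV-e^T\ge0$. So all rows of $E$ are convex combinations of at most $(\rho a+1)^\rho$ fixed nonnegative rows. *Q.E.D.*

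The next lemma is a skew-symmetric form of the known $O(\ln^3R)$ bound on the approximate rank of the $R\times R$ greater-than matrix; see [3].

**Lemma 4.8** *For $R=2^J$ there is a skew-symmetric matrix $K$, indexed by $\{0,\dots,R-1\}$, with $\operatorname{rank}K\le72J^3$ and $1\le K_{ab}\le2$ for $a<b$.*

**Proof:** Let $r=36J^2$. To each binary string of length less than $J$, assign an independent uniform vector in $\{\pm r^{-1/2}\}^r$. Write $a_1,\dots,a_J$ for the binary digits of $a$, most significant first. Let $w(a,i)$ be the vector assigned to $a_1\cdots a_{i-1}$, and put

$$K_{ab}=\frac32\sum_{i=1}^J(b_i-a_i)\,w(a,i)^Tw(b,i).$$

This matrix is skew-symmetric and has rank at most $2Jr$.

For $a<b$, the first differing digit contributes $1$ to the sum. The later digits contribute at most $Jr$ independent symmetric terms $\pm1/r$. By Hoeffding's inequality, their total exceeds $1/3$ in absolute value with probability at most $2\exp(-2J)$. There are fewer than $4^J/2$ pairs, so some outcome works for all of them. *Q.E.D.*

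We now enlarge this matrix while keeping its rank bounded. The recursion is a product in a Heisenberg group. It was suggested by the vertical curves of large dimension constructed by Antonelli and Young [4].

**Lemma 4.9** *Let $R=2^J$, $\rho=72J^3+2$, $\kappa=1/(800R)$ and $N=R^H$, with $H\ge1$. There are numbers $0=t_1<\dots<t_N<1$, with gaps at least $(2R)^{-H}$, and an $N\times N$ matrix $M$ such that:*

*(i) $\operatorname{rank}M\le\rho$ and $|M_{ij}|\le3$;*

*(ii) the matrix $D_{ij}=(t_j-t_i)M_{ij}$ satisfies $D_{ij}\ge\kappa^H$ for $i\ne j$;*

*(iii) $\operatorname{rank}_+D=O_J(H)$.*

**Proof:** Index by strings of length $H$ over $\{0,\dots,R-1\}$, in lexicographic order. Let $e_a$ be the coordinate vectors of $\mathbf R^R$. For the empty string let $t$, $\pi$ and $v$ be zero. For $i=(a,i')$ define

$$t_i=\frac{2a+t_{i'}}{2R},\qquad\pi_i=e_a+\frac{\pi_{i'}}{20},\qquad v_i=\frac{e_a^TK\pi_{i'}}{20}+\frac{v_{i'}}{400}.$$

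The claims about the $t_i$ are immediate. For strings of equal length put $M_{ij}=\pi_i^TK\pi_j+v_i-v_j$. Then $M$ is skew-symmetric and has rank at most $\rho$.

For $i=(a,i')$ and $j=(b,j')$, expansion gives

$$M_{ij}=K_{ab}+\frac1{20}(e_a-e_b)^TK(\pi_{i'}+\pi_{j'})+\frac1{400}M_{i'j'} .$$

Every $\pi$ has $\|\pi\|_1\le20/19$, so the middle term is at most $8/19$ in absolute value. By induction, $|M_{ij}|\le3$. It also follows that $M_{ij}\ge1/2$ when $a<b$.

If $a=b$, then $D_{ij}=\kappa D_{i'j'}$. If $a\ne b$, then $1/(4R)\le D_{ij}\le3$. This proves (ii) by induction.

For (iii), split the matrix $D_{ij}-\kappa D_{i'j'}$ into blocks according to $(a,b)$. Its diagonal blocks vanish. Each other block has rank at most $4\rho$ and entries in $[1/(5R),3]$. By Lemma 4.7, its nonnegative rank is $O_J(1)$. Thus each additional digit increases $\operatorname{rank}_+D$ by $O_J(1)$. *Q.E.D.*

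**Proof of Theorem 2.3:** We turn a nonnegative factorization into a polytope with few inequalities, following Yannakakis [18]. By Lemma 4.9, write

$$D_{ij}/(6\rho)=(\lambda^j)^Tw^i,$$

with nonnegative vectors of dimension $O_J(H)$. After deleting and rescaling coordinates, each coordinate of $w^i$ has maximum $1$ over $i$.

Take a bounded factorization $M=UV$. Let $U_i$ be the $i$-th row of $U$ and $V_j$ the $j$-th column of $V$, both regarded as vectors in $\mathbf R^\rho$. Put

$$q^i=(e+U_i/6,\ e-U_i/6)\in[\tfrac12,\tfrac32]^{2\rho},\qquad y^j=\frac1{2\rho}(e+V_j,\ e-V_j)\ge0 .$$

Then $(y^j)^Tq^i=1+M_{ij}/(6\rho)$.

Let the variable $x=(f,z,q,w)$ range over the affine hull of the points $x^i=(t_i,\ t_iq^i,\ q^i,\ w^i)$. We identify this hull with $\mathbf R^n$. The inequalities are

$$\alpha q\le z\le2e,\qquad\tfrac14e\le q\le2e,\qquad0\le w\le2e,\qquad f\ge0,$$

together with $m_1$ copies of $f\le3$. So $l=2\rho$ and $m_0=O_J(H)$. Take $m_1=109\rho\,m_0^2\kappa^{-H}$.

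The set $\mathcal X$ is bounded, and the mean of the $x^i$ is strictly feasible at $\alpha=0$. Also $c\le8$ and $x^i\in\mathcal X_{t_i}$, so $t_N\le\alpha^*\le8$. Take $\alpha^{up}=t_{N-1}$. Lemma 2.1 gives Assumption 3 and $\Lambda\le\ln(64m^2(2R)^H)=O(\ln m)$.

Consider the affine functions

$$L_j(x)=f-t_j-(y^j)^T(z-t_jq).$$

We have $L_j(x^i)=D_{ij}/(6\rho)=(\lambda^j)^Tw^i$ for every $i$. Hence $L_j(x)=(\lambda^j)^Tw$ on the whole affine hull. For $x\in\mathcal X_{t_i}$ it follows that $f-t_i\ge L_i(x)\ge0$, so $x^i$ minimizes $f$ on $\mathcal X_{t_i}$.

By Lemma 4.6, every $2/3$-approximate center $x$ at $\alpha=t_i$ satisfies

$$L_i(x)\le\frac{9m_0}{m_1}<\frac{\kappa^H}{12\rho m_0},\qquad L_j(x)\ge\frac{(\lambda^j)^Tw^i}{2m_0}\ge\frac{\kappa^H}{12\rho m_0}\quad(j\ne i).$$

Along the path, $L_i$ is therefore smaller at $t_i$ than at both $t_{i-1}$ and $t_{i+1}$. So no piece contains three of the values $t_1,\dots,t_{N-1}$, and there are at least $(R^H-1)/2$ pieces.

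Finally, $m=O_J(H^2(800R)^H)$, while $(1024R)^{J/(J+10)}=R$. For large $H$, the number of pieces thus exceeds $m^{J/(J+10)}$. *Q.E.D.*

## A Appendix

The facts below are standard [12,14,15]. We prove them in the form used above. Throughout, $0\le\alpha\le\alpha^{up}$.

### A.1 Closeness to the Center and Newton's Method

**Lemma A.1** *(i) For any $s>0$,*

$$\theta(\alpha,s)=\max\{e^Tw\mid w\in\operatorname{range}(S^{-1}A_\alpha),\ \|w\|=1\}=\min\{\|Sy-e\|\mid A_\alpha^Ty=0\}.$$

*If $\|s'/s-e\|\le t<1$, then $\theta(\alpha,s')\le(1+t)\theta(\alpha,s)+t$.*

*(ii) Let $s=s(x,\alpha)>0$ and $\tau=\tau(x,\alpha)<1$. The Newton step $\eta=-(A_\alpha^TS^{-2}A_\alpha)^{-1}A_\alpha^TS^{-1}e$ satisfies*

$$\|S^{-1}A_\alpha\eta\|=\tau,\qquad\tau(x+\eta,\alpha)\le\tau^2,\qquad F(x+\eta,\alpha)\ge F(x,\alpha)-\tau^2 .$$

*(iii) A point with $\tau<1$ is a $\tau/(1-\tau)$-approximate center. A $\delta$-approximate center with $\delta<1$ has $\tau\le\delta/(1-\delta)$.*

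**Proof:** Let $P$ be the orthogonal projector onto the range of $S^{-1}A_\alpha$.

(i) Both extrema equal $\|Pe\|$, and the minimum is attained at $y=S^{-1}(e-Pe)$. Using this same $y$ for $s'$ gives the inequality.

(ii) The new slack vector is $s'=S(e+Pe)$. The entries of $S'y-e$ are $-(Pe)_i^2$, so its norm is at most $\tau^2$. Also $e^T\ln(e+Pe)\le e^TPe=\tau^2$.

(iii) The vector $z=\hat s_\alpha/s-e$ lies in the range of $P$. Optimality of $\hat x_\alpha$ gives $\sum_iz_i/(1+z_i)=0$. Hence

$$\frac{\|z\|^2}{1+\|z\|}\le\sum_i\frac{z_i^2}{1+z_i}=e^Tz\le\tau\|z\| ,$$

which proves the first claim. For the second, take $y=e/\hat s_\alpha$ in (i). *Q.E.D.*

### A.2 Properties of the Feasible Set

**Lemma A.2** *(i) For every $x$, $e^T\big(s(x,\alpha)/\hat s_\alpha\big)=m$.*

*(ii) An affine function that is nonnegative on $\mathcal X_\alpha$ is a nonnegative combination of the constant $1$ and the functions $s_i(\cdot,\alpha)$.*

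*(iii) If $s=s(x,\alpha)>0$, then $|B_iv|\le q_i(x)\,\|S^{-1}A_\alpha v\|$ for every $v$ and every row $B_i$ of $B$.*

**Proof:** Part (i) follows from the optimality condition $A_\alpha^T(e/\hat s_\alpha)=0$. Part (ii) is the affine form of Farkas' lemma. Part (iii) is from [15, Lemma 4.2]: if $\|S^{-1}A_\alpha v\|=1$, then $x\pm v\in\mathcal X_\alpha$, and so $q_i(x)\pm B_iv\ge0$. *Q.E.D.*
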